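# On the Optimal Trade-off Between the Number and the Length of Edge-Reinforced Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Anantharam showed that the initial weights of an edge-reinforced random walk (ERRW) can be estimated from trajectories of length $\mathrm{poly}(n)(d_{\max}/\epsilon)^{O(\mathrm{diam})}$. We determine the best possible form of this exponential. For graphs of diameter $D$ with $e^{o(D)}$ vertices, we give an explicit curve $\kappa_*$ such that $e^{\kappa D}$ trajectories of length $e^{\lambda D}$ always suffice if $\kappa>\kappa_*(\lambda)$, and fail on the path if $\kappa<\kappa_*(\lambda)$. For weights bounded below by $1$, subexponentially many trajectories need length $4^{D+o(D)}$ in the worst case, whereas the optimal total number of steps is $(1.180\ldots)^{D+o(D)}$. The main ingredient is a finite-time comparison theorem. At every time scale, and up to lower-order factors, ERRW on any graph reaches a distant vertex at least as easily as ERRW on the path.

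## 1 Introduction

A reversible Markov chain with comparable conductances visits every vertex of a graph in polynomial time. A reinforced walk may instead stay near its starting point for an exponentially long time. An observer who wants to learn its parameters can either wait or restart it many times.

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ vertices, a root $v_0$, and initial weights $A=(a_e)\in[\underline a,\overline a]^E$. The ERRW starts at $v_0$. At each step it crosses an incident edge, chosen with probability proportional to its current weight, and that weight then increases by one.

Ding and Anantharam [1] introduced the problem of estimating $A$ from $K$ independent trajectories of length $T$. For relative error $\epsilon$ and failure probability $\delta$, their estimator uses
$$K=O\big(d_{\max}^6\epsilon^{-2}\log(n/\delta)\big),\qquad T=\mathrm{poly}(n)\,(d_{\max}/\epsilon)^{O(\mathrm{diam})}.$$
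They point to the path as evidence that some exponential is needed. Their later paper [2] studies the KL divergence between trajectory laws as $T\to\infty$. We ask:

> *How many trajectories of a given length are needed in the worst case, and which graph is the worst?*

### 1.1 Reaching a distant vertex

On trees, ERRW decomposes into independent Pólya urns, as Pemantle showed [3]. The two endpoint constants of our curve come from this setting: $\kappa_*(0)$ governs Pemantle's phase transition, and $\lambda_*$ below governs the range on the half-line [4].

For general graphs, the closest result is Poudevigne-Auboiron's monotonicity theorem [8] for the vertex-reinforced jump process (VRJP), of which ERRW is a mixture [5]. It controls the time spent *at the root* before a target is hit. We need the *total* time, on an event of exponentially small probability.

These two times can be very different. Consider the VRJP on a two-edge path with weights $w\ll1$. It reaches the far end within bounded time at the root with probability of order $w$, but within bounded total time only with probability of order $w^2$. Extra edges may therefore help the walk only by way of long stays in traps, and we must show that a fast route survives.

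We do this by placing checkpoints along a geodesic and running a first-passage percolation between them. The analysis combines [8] with an extension of the restriction theorem of Disertori, Merkl and Rolles [9].

### 1.2 The estimation problem and its trade-off curve

As in [1], an estimator $\hat A$ is *$(\epsilon,\delta)$-accurate* if, for every $A\in[\underline a,\overline a]^E$, with probability at least $1-\delta$ all the ratios $\hat a_e/a_e$ and $a_e/\hat a_e$ are at most $1+\epsilon$. We write $a:=\underline a$. Positive constants $c,C$ depend only on $\underline a,\overline a$ and may change from line to line. We denote by $\tau_b$ the hitting time of a vertex $b$.

For $T\ge1$, define
$$M(s):=\frac{\Gamma(\frac{a+s}2)\Gamma(\frac{a+1-s}2)}{\Gamma(\frac a2)\Gamma(\frac{a+1}2)},\qquad \rho_D(T):=\min_{0\le s\le1/2}T^{s/2}M(s)^D .$$
The function $M$ is log-convex and symmetric about $1/2$, and $M(0)=1$. Hence $M(\frac12)^D\le\rho_D(T)\le1$.

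We show that, at the exponential scale, the worst-case number of trajectories at diameter $D$ is $1/\rho_D(T)$. Theorem 2.1 is the lower bound, Theorem 2.7 is the comparison theorem, and Theorem 2.8 is the upper bound. All three are non-asymptotic. The resulting curve is
$$\kappa_*(\lambda):=-\frac1D\log\rho_D(e^{\lambda D})=\max_{0\le s\le1/2}\Big(-\log M(s)-\frac{s\lambda}2\Big).$$

It vanishes exactly for $\lambda\ge\lambda_*:=\Psi(\frac{a+1}2)-\Psi(\frac a2)$, where $\Psi$ is the digamma function. Its slope is at least $-1/4$. The exponent $\kappa_*(\lambda)+\lambda$ of the total number of steps is therefore smallest at $\lambda=0$, and restarting gives an exponential saving.

| $\underline a$ | Optimal $T^{1/D}$ when $K=e^{o(D)}$ | Optimal $(KT)^{1/D}$ |
|---|---|---|
| $1/2$ | $e^{\pi}\approx23.14$ | $\sqrt2\approx1.414$ |
| $1$ | $4$ | $\sqrt\pi/\Gamma(3/4)^2\approx1.180$ |
| $2$ | $e^2/4\approx1.847$ | $\Gamma(3/2)/\Gamma(5/4)^2\approx1.079$ |

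*Table 1: The two ends of the curve, $e^{\lambda_*}$ and $e^{\kappa_*(0)}$.*

## 2 Learning the parameters at every trajectory length

### 2.1 A lower bound on the path

**Theorem 2.1 (Lower bound).** *Let $G$ be the path $0,1,\dots,D$, with $D\ge2$ and $v_0=0$. Let $\delta\in(0,\frac14)$, and let $\epsilon\in(0,1)$ satisfy $(1+\epsilon)^3\underline a\le\overline a$. Every $(\epsilon,\delta)$-accurate estimator based on $K$ trajectories of length $T$ has*
$$K\ge\frac c{\epsilon^2}\log\frac1{4\delta}\cdot\max\left\{\frac1{\rho_D(T)},\ \frac{e^{cD^{1/3}}}{\sqrt T\,M(\frac12)^{D}}\right\}.$$

*Proof.* Let $a_i$ be the weight of $\{i-1,i\}$. The exits from an interior vertex $i$ form a Pólya urn with initial weights $a_i+1$ and $a_{i+1}$ and increment $2$. The walk is therefore a mixture of Markov chains whose probabilities of stepping right are independent variables $\omega_i\sim\mathrm{Beta}(\frac{a_{i+1}}2,\frac{a_i+1}2)$ [3].

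Take $a_i=a$ for $i<D$, and let $a_D$ be either $a$ or $(1+\epsilon)^3a$. An accurate estimator distinguishes these two hypotheses with both error probabilities at most $\delta$.

Only the law of $\omega_{D-1}$ differs between them. Its KL divergence is at most $C\epsilon^2$, because the Fisher information for the first Beta parameter is at most $\Psi'(a/2)$. The walk up to $\tau_{D-1}$ is independent of $\omega_{D-1}$. Even if we reveal $\omega_{D-1}$ whenever $\tau_{D-1}\le T$, one trajectory thus contributes divergence at most $C\epsilon^2p$, where $p:=\mathbb P(\tau_{D-1}\le T)$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-CK\epsilon^2p}$. Hence
$$CK\epsilon^2p\ge\log\frac1{4\delta}.$$

It remains to bound $p$. Let $Q_i$ be the conductance of $\{i-1,i\}$, so that $Q_{i+1}/Q_i=\omega_i/(1-\omega_i)$. Then $Y_l:=\log(Q_l/Q_1)$, for $1\le l\le D-1$, is a random walk with $\mathbb Ee^{sY_l/2}=M(s)^{l-1}$. Set
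$$\Xi:=\max_{i\le l\le D-1}(Y_i-Y_l)\ \ge\ -Y_{D-1}.$$
Given the environment, a step from $i-1$ to $i$ is followed by a visit to $l$ before a return to $i-1$ with probability at most $Q_l/Q_i$. A union bound over such steps gives $p\le\mathbb E\min(1,Te^{-\Xi})$. Therefore $p\le T^{s/2}M(s)^{D-2}$ for all $s\in[0,\frac12]$, which proves the first bound.

We also have
$$p\le\sqrt T\,\mathbb Ee^{-\Xi/2}\le\sqrt T\,\mathbb E\big[e^{Y_{D-1}/4}e^{-\Xi/4}\big]=\sqrt T\,M(\tfrac12)^{D-2}\,\mathbb E_*e^{-\Xi/4}.$$
Under the tilted law $\mathbb P_*$, the variables $\omega_1,\dots,\omega_{D-2}$ are i.i.d. $\mathrm{Beta}(\frac a2+\frac14,\frac a2+\frac14)$. The increments of $Y$ are then symmetric, with finite variance and full support.

We finish with the standard small-deviation argument (cf. [11]). By the central limit theorem, uniformly in $r\ge1$, the walk $Y$ drops by more than $r$ over $\lceil r^2\rceil$ steps with probability at least $c$. Considering disjoint stretches gives $\mathbb P_*(\Xi\le r)\le Ce^{-cD/r^2}$. Taking $r=D^{1/3}$ yields $\mathbb E_*e^{-\Xi/4}\le Ce^{-cD^{1/3}}$. ∎

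### 2.2 Effective weights

Fix symmetric nonnegative weights $\beta$ whose support is a connected graph on $V$. Let $B$ be their matrix, with zero diagonal. The VRJP has local times $L_x$, initially equal to $1$. While the process is at $x$, $L_x$ grows at unit speed and the process jumps to $y$ at rate $\beta_{xy}L_y$. If the $\beta_e$ are independent $\mathrm{Gamma}(a_e,1)$ variables, the jump chain is the ERRW [5, Theorem 1].

The definition gives a *restart property*. After a stopping time at which the local times are $L^0$, the ratios $L_x/L^0_x$ are, up to a time change, the local times of a VRJP with weights $\beta_{xy}L^0_xL^0_y\ge\beta_{xy}$.

Let $\psi$ be the Sabot–Tarrès–Zeng field. The matrix $H:=2\,\mathrm{diag}(\psi)-B$ is almost surely positive definite. We use four known facts.

**(F1)** [6] For all positive $(L_x)$,
$$\mathbb E\,e^{-\sum_x\psi_x(L_x^2-1)}=e^{-\sum_{\{x,y\}}\beta_{xy}(L_xL_y-1)}\prod_xL_x^{-1}.$$

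**(F2)** [5, 6] Each $1/(H^{-1})_{xx}$ is the square of a standard Gaussian. The field defined by $e^{\phi_x}:=(H^{-1})_{v_0x}/(H^{-1})_{v_0v_0}$ satisfies $\mathbb Ee^{\phi_x}=1$ and has density
$$(2\pi)^{-\frac{n-1}2}\,e^{-\sum_{\{x,y\}}\beta_{xy}(\cosh(\phi_x-\phi_y)-1)-\sum_x\phi_x}\Big(\sum_{\text{spanning trees }\mathsf T}\ \prod_{\{x,y\}\in\mathsf T}\beta_{xy}e^{\phi_x+\phi_y}\Big)^{1/2}.$$
On a path rooted at an end, it follows that the ratios $e^{\phi_i-\phi_{i-1}}$ are independent inverse Gaussian variables with mean $1$ and variance $1/\beta_i$.

**(F3)** [7, Lemma 5] For nonempty $U\subseteq V$ and $I=V\setminus U$, define the *effective weights*
$$\hat\beta^U:=B_{UU}+B_{UI}H_{II}^{-1}B_{IU}.$$
Given $\psi_I$, the Schur complement $2\,\mathrm{diag}(\psi_U)-\hat\beta^U$ has the law of $H$ for the graph on $U$ with weights $(\hat\beta^U_{uv})_{u\ne v}$.

**(F4)** [8, Theorem 6] For convex $f$, the expectation $\mathbb Ef(e^{\phi_x})$ is nonincreasing in $\beta$ among weights with connected support.

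We record two consequences of (F2). Put $Q_{xy}:=\beta_{xy}e^{\phi_x+\phi_y}$. Since $He^\phi$ vanishes away from $v_0$,
$$\mathrm{diag}(e^\phi)\,H\,\mathrm{diag}(e^\phi)\text{ is the Laplacian of }Q,\text{ except in the entry }(v_0,v_0).\tag{1}$$
Next, halving one weight $\beta_{xy}$ reduces the sum over trees by at most a factor of $2$. Since both densities integrate to one, we obtain, as in [1, 10],
$$\mathbb E\,e^{\frac12\beta_{xy}(\cosh(\phi_x-\phi_y)-1)}\le\sqrt2.\tag{2}$$

#### 2.2.1 Two processes with the same environment

Fix $U\ni v_0$, and write $I=V\setminus U$ and $\hat\beta=\hat\beta^U$. Consider a process that is either at a vertex of $I$, where it behaves like the VRJP, or *at rest*. It starts at rest.

While it is at rest, each $L_u$ with $u\in U$ grows at speed $r_u$, and an *excursion* begins with the jump $u\to y$ at rate $r_u\beta_{uy}L_y$. The excursion ends on arrival in $U$. The *record* lists the endpoints $(u,v)$ of the excursions, with their times on a clock that runs only at rest. We use two choices of speeds.

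1. If $r_u$ is the indicator of the vertex where the last excursion ended (initially $v_0$), the process is the VRJP.
2. Let $\mathcal R$ consist of $v_0$ and all endpoints recorded so far. If $r_u=L_u\mathbf 1(u\in\mathcal R)$, we call the process the *exploration*.

For the first choice, the description of the record below is [9, Theorem 1.2]. We need the fact that the same environment also describes the second.

**Lemma 2.2 (Common environment).** *Either process can be generated as follows.*

- *Sample $\psi$, and add $(u,v)$ to the record at rate $r_u\hat\beta_{uv}L_v$.*
- *Given $\psi$ and the record, sample the excursions independently. One with endpoints $(u,v)$ follows $u=x_0,x_1,\dots,x_{k+1}=v$, where $x_1,\dots,x_k\in I$, with probability*
$$\frac1{\hat\beta_{uv}}\prod_{i=0}^k\beta_{x_ix_{i+1}}\prod_{i=1}^k\frac1{2\psi_{x_i}}.\tag{3}$$
- *At each visit to $x\in I$, increase $L_x^2$ by an independent exponential variable of rate $\psi_x$.*

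*Proof.* The Neumann series for $H_{II}^{-1}$ shows that (3) sums to one. We compare the densities of a finite history up to a given time on the rest clock. Each stay at $x\in I$ is parametrized by the increment of $L_x^2$, and $L$ denotes the final local times. Let $\Pi$ be the product over the excursions of $r_uL_v2^{-k}\prod_i\beta_{x_ix_{i+1}}$, with $r_uL_v$ evaluated when the excursion occurs.

In the original process, the total jump rate is the time derivative of $\sum_{\{x,y\}}\beta_{xy}L_xL_y$. A visit to $x\in I$ contributes $L_x(\text{arrival})$ through the jump rate, and $1/(2L_x(\text{departure}))$ through the parametrization. These factors telescope, so the density is
$$\Pi\,e^{-\sum_{\{x,y\}}\beta_{xy}(L_xL_y-1)}\prod_{x\in I}L_x^{-1}.$$
In the proposed construction, the density is
$$\Pi\ \mathbb E\exp\Big(-\sum_{x\in I}\psi_x(L_x^2-1)-\frac12\sum_{u,v\in U}\hat\beta_{uv}(L_uL_v-1)\Big).$$
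To see that they agree, condition the left side of (F1) on $\psi_I$. Evaluate the conditional expectation using (F3) and then (F1) on $U$, and cancel $\prod_{u\in U}L_u^{-1}$. ∎

For two vertices $u,v$, we call $w:=\hat\beta^{\{u,v\}}_{uv}$ the effective weight between them. For an isolated path with weights $\beta'=(\beta'_1,\dots,\beta'_m)$ and $\theta>0$, define
$$f_\theta(\beta'):=\mathbb E\frac w{w+\theta},$$
where $w$ is the effective weight between the two ends.

**Lemma 2.3 (Local time at the root).** *Consider a VRJP started at $u$.*

*(a) When $L_u$ reaches $\ell\ge1$, we have $\mathbb EL_x\le2\ell$ for every $x$.*

*(b) Suppose that $u$ and $v$ are joined by a self-avoiding path whose weights are at least $\beta'_1,\dots,\beta'_m>0$. Then $v$ is hit before $L_u$ exceeds $1+1/\theta$ with probability at least $f_\theta(\beta')$.*

*Proof.* (a) Apply Lemma 2.2 with $U=\{u\}$. Here $e^{\phi_I}=H_{II}^{-1}B_{Iu}$. The expected number of excursions is $\hat\beta_{uu}(\ell^2-1)/2$, and by (3) each makes $2\psi_xe^{2\phi_x}/\hat\beta_{uu}$ visits to $x$ on average. Thus $\mathbb E(L_x^2-1\mid\psi)=(\ell^2-1)e^{2\phi_x}$. Jensen's inequality gives $\mathbb EL_x\le1+\ell\,\mathbb Ee^{\phi_x}\le2\ell$.

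(b) By Lemma 2.2 with $U=\{u,v\}$, the probability in question is
$$\mathbb E(1-e^{-w/\theta})\ge\mathbb E\frac w{w+\theta}.$$
Adding $\theta$ to $\beta_{uv}$ does not change the law of $\psi_I$, by (F1), and it replaces $w$ with $w+\theta$. In the modified graph, (F2) and (F3) therefore give
$$\mathbb Ee^{2\phi_v}=1+\mathbb E\frac1{w+\theta}.$$
By (F4), $\mathbb E\frac w{w+\theta}$ is nondecreasing in $\beta$. Lower $\beta$ to a spanning tree that contains the path, with weights $\beta'$ on the path. Eliminating the subtrees hanging from the path creates no new weights between distinct path vertices. By (F3), the value for this tree is $f_\theta(\beta')$. ∎

#### 2.2.2 The effective weight of a path

**Lemma 2.4 (Good blocks).** *There are constants $m_0\ge2$ and $C_0$ with the following property. Let $m\ge m_0$ and $h\ge0$, and set $1/\theta:=m^{1+2/a}e^{h+C_0}$. Then there are $q>0$ and a set $\mathcal G\subseteq[m^{-2/a},\infty)^m$ such that $f_\theta\ge q$ on $\mathcal G$ and, for i.i.d. $\mathrm{Gamma}(a,1)$ weights $\beta'$,*
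$$q\,\mathbb P(\beta'\in\mathcal G)\ge m^{-C}\min_{0\le s\le1/2}e^{sh}M(s)^m.$$

*Proof.* On the isolated path $0,\dots,m$, the pairs $(\beta'_i,y_i)$ with $y_i=\phi_i-\phi_{i-1}$ are i.i.d. Integrating out $\beta'_i$ in (F2) shows that $y_i$ has density proportional to $e^{-y/2}(\cosh y)^{-a-1/2}$. A Beta integral then gives $\mathbb Ee^{sy_i}=M(s)$.

Let $s$ attain the minimum in the statement, and let $\mathbb P_s$ be the law tilted by $e^{s\phi_m}$. Put $h':=-\mathbb E_s\phi_m$. The optimality of $s$, together with $M'(\frac12)=0$, gives $0\le h'\le h$ and $sh'=sh$.

The Berry–Esseen theorem applies uniformly in $s\in[0,\frac12]$. For suitable $C_0$ and $m_0$, it gives
$$\mathbb P_s(-h'-C_0\le\phi_m\le-h')\ge2m^{-1/2}.$$
Since $\mathbb E(e^{sy_i}\mid\beta'_i)\le1$, we also have $\mathbb P_s(\min_i\beta'_i<m^{-2/a})\le C/m$. Enlarging $m_0$ if necessary, the event
$$\mathcal A:=\{-h'-C_0\le\phi_m\le-h',\ \min_i\beta'_i\ge m^{-2/a}\}$$
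has $\mathbb P_s(\mathcal A)\ge m^{-1/2}$. Undoing the tilt gives $\mathbb P(\mathcal A)\ge m^{-1/2}e^{sh}M(s)^m$.

The event $\mathcal A$ is invariant under cyclic shifts of the pairs. On $\mathcal A$ we have $\phi_m\le0$, so the shift that starts just after a minimum of $\phi_1,\dots,\phi_m$ has all its partial sums at least $\phi_m$. Hence, with probability at least $\mathbb P(\mathcal A)/m$, the event $\mathcal A$ occurs and $\phi_m=\min_i\phi_i$. In that case, (1) and the series law for resistances give
$$\frac1w=\sum_{i=1}^m\frac{e^{\phi_m-\phi_{i-1}-\phi_i}}{\beta'_i}\le m^{1+2/a}e^{-\phi_m}\le\frac1\theta.$$

Thus the variable $Z:=f_\theta(\beta')\mathbf 1(\min_i\beta'_i\ge m^{-2/a})\in[0,1]$ satisfies
$$\mathbb EZ\ge p:=\tfrac12m^{-3/2}e^{sh}M(s)^m\ge e^{-Cm}.$$
Since $\int_{p/2}^1\mathbb P(Z\ge q)\,dq\ge p/2$, some $q\ge p/2$ has $q\,\mathbb P(Z\ge q)\ge p/(2\log(2/p))$. Take $\mathcal G=\{Z\ge q\}$. ∎

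### 2.3 Hitting probabilities on a general graph

Fix a self-avoiding path $v_0=z_0,z_1,\dots,z_{m^2}=b$, with vertex set $S$. The *checkpoints*
$$U:=\{z_0,z_m,z_{2m},\dots,z_{m^2}\}$$
divide it into $m$ *blocks* of $m$ edges each. Put $O:=V\setminus S$, $I:=V\setminus U$ and $\hat\beta:=\hat\beta^U$.

#### 2.3.1 First-passage percolation on the checkpoints

Given $\hat\beta$, assign independent passage times $\zeta_{uv}$ to the ordered pairs of distinct checkpoints, with
$$\mathbb P(\zeta_{uv}>z)=\exp\big(-\hat\beta_{uv}(e^z-1)\big).$$
Let $t:=m\log(1+1/\theta)$. Let $F(\hat\beta)$ be the probability that some chain of checkpoints from $v_0$ to $b$ has total passage time at most $t$.

**Lemma 2.5 (A fast chain exists).** *Fix $\beta$. Suppose that the weights on every block dominate a vector $\beta'$ with $f_\theta(\beta')\ge q$. Then $\mathbb E(F(\hat\beta)\mid\psi_O)\ge q^m$ almost surely.*

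*Proof.* Schur complements compose. By (F3), conditioning on $\psi_O$ therefore amounts to replacing the graph with the graph on $S$ whose weights are $\hat\beta^S_{xy}\ge\beta_{xy}$, for $x\neq y$. The hypothesis is preserved, so we may assume that $O$ is empty.

Run the exploration, and let $t_u$ be the time on the rest clock at which $u$ joins $\mathcal R$. At a later time $t'$, we have $L_u=e^{t'-t_u}$. By Lemma 2.2, given $\psi$, a checkpoint $v\notin\mathcal R$ joins at rate $\sum_{u\in\mathcal R}\hat\beta_{uv}e^{t'-t_u}$. This is exactly the growth rule of the first-passage cluster of $v_0$. Hence $\mathbb EF(\hat\beta)=\mathbb P(t_b\le t)$.

We now bound this probability without conditioning on $\psi$. Consider time $0$, or a time when $\mathcal R$ has just grown, and suppose that $b\notin\mathcal R$. Let $L^0$ be the local times at that moment. Until $\mathcal R$ grows again, the ratio $L_u/L_u^0$ is the same for all $u\in\mathcal R$.

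Up to a time change, the exploration during this stage is therefore a VRJP on a contracted graph. Its weights are $\beta_{xy}L^0_xL^0_y$, the sets $\mathcal R$ and $U\setminus\mathcal R$ are each contracted to one vertex, parallel weights are added, and loops are dropped. The stage ends when the second contracted vertex is hit. Its duration on the rest clock is the logarithm of the local time at the first.

Some block has one end in $\mathcal R$ and the other in $U\setminus\mathcal R$. This block joins the two contracted vertices, and its weights have not decreased. By Lemma 2.3(b), the stage lasts at most $\log(1+1/\theta)$ with conditional probability at least $q$. At most $m$ stages occur before $b\in\mathcal R$. ∎

**Lemma 2.6 (The walk can follow a chain).** *For fixed $\hat\beta$, the VRJP on $U$ with weights $(\hat\beta_{uv})_{u\neq v}$ reaches $b$ while*
$$\sum_{u\in U}L_u\le\Lambda:=(m+1)4^me^t$$
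*with probability at least $(2m)^{-m}F(\hat\beta)$.*

*Proof.* There are at most $m^m$ self-avoiding chains from $v_0$ to $b$. Fix one, $u_0,\dots,u_j$, whose passage times $\zeta_1,\dots,\zeta_j$ sum to at most $t$ with probability at least $m^{-m}F(\hat\beta)$. Sample these times first. We then construct the VRJP in legs, where the $i$-th leg runs from $u_{i-1}$ until the next visit to $u_i$.

Let $L^0$ be the local times at the start of leg $i$, and put $L'=L/L^0$. After the restart, the weight of $\{u_{i-1},u_i\}$ is at least $\hat\beta_{u_{i-1}u_i}$. Split off that amount. Since $L'_{u_i}=1$ throughout the leg, the part split off triggers a jump when $L'_{u_{i-1}}-1$ reaches an independent exponential variable of rate $\hat\beta_{u_{i-1}u_i}$. We take this variable to be $e^{\zeta_i}-1$.

Until the leg ends, the process agrees with an auxiliary VRJP driven by the remaining weights. The leg ends no later than the moment when this auxiliary process has $L'_{u_{i-1}}=e^{\zeta_i}$. Apply Lemma 2.3(a) to the component of $u_{i-1}$, and then Markov's inequality. Given the past and all the $\zeta$'s, with probability at least $1/2$ the leg multiplies $\sum_uL_u$ by at most $4e^{\zeta_i}$. The sum is initially $m+1$, and $j\le m$. ∎

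#### 2.3.2 The comparison theorem

**Theorem 2.7 (The path is the slowest graph).** *Let $\mathcal E_D:=\exp(C\sqrt D\log(D+1))$, with $C$ sufficiently large. For every connected graph on $n$ vertices, every $A\in[\underline a,\overline a]^E$, every vertex $b$ within distance $D\geq 1$ of $v_0$, and every $T\ge1$,*
$$\mathbb P^{v_0,A}_{\mathrm{errw}}\big(\tau_b\le n^8\mathcal E_DT\big)\ge\frac{\rho_D(T)}{\mathcal E_D}.$$

For comparison, the proof of Theorem 2.1 shows that $\mathbb P(\tau_D\le T)\le C\rho_D(T)$ on the path with weights $a$.

*Proof.* **Step 1. Reduction to $D=m^2$.**

Let $m=\max(m_0,\lceil\sqrt D\rceil)$. Extend a geodesic from $v_0$ to $b$ to length $m^2$ by attaching at $b$ a pendant path with weights $a$. This does not affect the walk before $\tau_b$, and the new endpoint can be reached only through $b$. Since $m^2-D\le C\sqrt D$, the changes in $n^8$ and $\rho_D(T)$ are absorbed by $\mathcal E_D$.

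We may thus work in the setting of this subsection, with $D=m^2<n$, and allow losses of the form $m^{Cm}$.

**Step 2. A fast record.**

Let $\beta_e\sim\mathrm{Gamma}(a_e,1)$ be independent. Couple them with i.i.d. $\mathrm{Gamma}(a,1)$ variables $\beta'_e\le\beta_e$ on the path. Given $\beta$, sample $\psi$ and construct the VRJP by Lemma 2.2. Apply Lemma 2.4 with $h=(\log T)/(2m)$. Then $\Lambda\le m^{Cm}\sqrt T$.

For $x\in W\subseteq V$, write $g^W_x:=(H_{WW}^{-1})_{xx}$, and note that $g^W_x\le(H^{-1})_{xx}$. By (F2) and a union bound, given $\beta$, the event
$$\mathcal O:=\{g^O_x\le4n^2\text{ for all }x\in O\}$$
has probability at least $1/2$. It depends only on $\beta$ and $\psi_O$.

Let $\mathcal F$ be the event that all of the following hold:

- the vector $\beta'$ lies in $\mathcal G$ on every block;
- $\mathcal O$ occurs;
- $b$ is reached while $\sum_{u\in U}L_u\le\Lambda$.

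Given $\beta$ and $\psi$, the record with its loops removed is a VRJP with weights $\hat\beta$. Lemmas 2.4–2.6 therefore give
$$\mathbb P(\mathcal F)\ge\tfrac12(2m)^{-m}\big(q\,\mathbb P(\beta'\in\mathcal G)\big)^m\ge m^{-Cm}\rho_D(T)\ge e^{-Cm^2}.\tag{4}$$
The conditioning on $\psi_O$ in Lemma 2.5 is what allows us to impose $\mathcal O$ on this rare event.

**Step 3. Discarding much rarer events.**

Let $N$ be the number of excursions up to the hitting of $b$, and let $\alpha>0$. We use three bounds.

1. By (F1) with constant $L$, the unconditional law of $\sum_x\psi_x$ is $\mathrm{Gamma}(k,1)$, where $k=\sum_ea_e+n/2$. Hence $\sum_x\psi_x\le2k+2\alpha$, except with probability at most $e^{-\alpha}$.
2. By (2), every path edge satisfies $\beta_{xy}(\cosh(\phi_x-\phi_y)-1)\le2\alpha$, except with probability at most $\sqrt2\,m^2e^{-\alpha}$.
3. Given $\beta$ and $\psi$, the number of excursions has compensator $\Theta=\frac12\sum_{u,v}\hat\beta_{uv}(L_uL_v-1)$. The exponential supermartingale, stopped when $b$ is hit, gives $\mathbb Ee^{N-(e-1)\Theta}\le1$. Hence $N\le2\Theta+\alpha$, except with probability at most $e^{-\alpha}$.

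Take $\alpha=C_1m^2$, with $C_1$ large. By (4), the event $\mathcal F'\subseteq\mathcal F$ on which all three bounds hold has probability at least $\mathbb P(\mathcal F)/2$. It is determined by $\beta$, $\beta'$, $\psi$ and the record.

On $\mathcal F'$ we have $\sum_x\psi_x\le Cn^2$. Positivity of the Schur complement gives $\Theta\le\sum_u\psi_uL_u^2$. Consequently
$$N\le n^2m^{Cm}T.\tag{5}$$

**Step 4. The length of an excursion.**

Work on $\mathcal F'$. Every path edge has $\beta_{xy}\ge m^{-2/a}$, and hence $e^{|\phi_x-\phi_y|}\le m^C$.

Let $J:=S\setminus U$. For $y\in J$, (1) gives $g^I_y=e^{2\phi_y}R(y\leftrightarrow U)$, where $R$ is the effective resistance for the conductances $Q$. At most $m$ path edges join $y$ to $U$, so
$$g^I_y\le m^{Cm}\qquad(y\in J).$$

For $x\in O$, let $\xi\ge0$ be the $x$-th column of $B_{JO}H_{OO}^{-1}$. Block inversion gives
$$g^I_x=g^O_x+\xi^\top(H_{II}^{-1})_{JJ}\,\xi\le g^O_x+(\mathbf 1^\top\xi)^2\max_{y\in J}g^I_y.$$
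By Cauchy–Schwarz and the positivity of $H_{II}$,
$$(\mathbf 1^\top\xi)^2\le g^O_x\ \mathbf 1^\top B_{JO}H_{OO}^{-1}B_{OJ}\mathbf 1\le g^O_x\ \mathbf 1^\top H_{JJ}\mathbf 1\le Cn^4.$$
Thus $g^I_x\le n^4m^{Cm}$ for every $x\in I$.

For $x\in I$, let $\nu_x$ be the total weight of the first-return loops at $x$ inside $I$, where a step $y\to y'$ has weight $\beta_{yy'}/(2\psi_{y'})$. The Neumann series gives $(1-\nu_x)^{-1}=2\psi_xg^I_x$. Under (3), whatever the endpoints, an excursion visits $x$ at least $i$ times with probability at most $\nu_x^{i-1}$. Its expected number of steps is therefore at most
$$1+\sum_{x\in I}2\psi_xg^I_x\le n^6m^{Cm}.$$

By (5) and Markov's inequality, conditionally on $\mathcal F'$, the jump chain hits $b$ within $n^8m^{Cm}T$ steps with probability at least $1/2$. The jump chain is the ERRW, so (4) completes the proof. ∎

**Remark (Superlinear reinforcement).** The comparison can fail for the nonlinear activations proposed in [1, Question 2]. Suppose that edges are chosen proportionally to a fixed power, greater than $1$, of their weights. Attach $d$ leaves to each vertex of the path.

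In Rubin's exponential embedding [12], the forward edge at a path vertex is used only if its first clock rings before the clocks of any leaf edge there explode. The $d$ explosion times are i.i.d. and have $0$ in their support. These events are thus independent over the vertices, with a probability $\pi_d$ that tends to $0$ as $d\to\infty$. The far end is reached with probability at most $\pi_d^D$, even when $T=\infty$. No bound of the form $C^{-D}/\mathrm{poly}(n)$ can then hold for all graphs.

### 2.4 A matching sample complexity bound

It remains to convert hitting into estimation. Four steps after the first contact with an edge are enough. Suppose that the trajectories have length $T'$, and that every vertex is hit by time $T'-4$ with probability at least $p$.

**Step 1. An identity for $a_e$.**

Fix $e=\{u,v\}$, labelled so that $\deg(v)\ge2$. As in [1], put $o_v:=\sum_{e'\ni v}a_{e'}+\mathbf 1(v\ne v_0)$. Let $\sigma$ be the first time the walk is in $\{u,v\}$, and let $z$ be its position then. Set $i=0$ if $z=v$, and $i=1$ if $z=u$.

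Let $h_j$ be the probability of crossing $e$ at step $\sigma+j+1$, given that the preceding $j$ steps all crossed $e$. Neither endpoint was visited before $\sigma$. Hence, whatever the earlier history,
$$h_i=\frac{a_e+i}{o_v},\qquad h_{i+2}=\frac{a_e+i+2}{o_v+2},$$
and $h_0,\dots,h_3\ge c/d_{\max}$. Since $\deg(v)\ge2$, we have $1-h_i\ge a/o_v$. It follows that
$$h_{i+2}-h_i=\frac{2(1-h_i)}{o_v+2}\ge\frac c{d_{\max}^2},\qquad a_e=\frac{2h_i(1-h_{i+2})}{h_{i+2}-h_i}-i.\tag{6}$$

**Step 2. The estimator.**

For each $z\in e$ and $0\le j\le4$, let $n_j(z)$ count the trajectories that have $\sigma\le T'-4$, are at $z$ at time $\sigma$, and cross $e$ in each of the next $j$ steps. Choose $z$ to maximize $n_3(z)$, and substitute $\hat h_j=n_{j+1}(z)/n_j(z)$ into (6). If the result is undefined or nonpositive, output $a$.

**Step 3. The error.**

The quotient in (6) is at most $\overline a+1$, and its denominator is at least $c/d_{\max}^2$. Errors of at most $\eta:=c\epsilon/d_{\max}^2$ in $h_i$ and $h_{i+2}$ therefore give $|\hat a_e-a_e|\le\epsilon a_e/2$, which suffices.

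Let $N_0:=\lceil\eta^{-2}\log(20|E|/\delta)\rceil$. For each fixed $z$, given $n_j(z)$, the count $n_{j+1}(z)$ is binomial with success probability $h_j$. Hoeffding's inequality gives
$$\mathbb P\big(n_j(z)\ge N_0,\ |\hat h_j-h_j|>\eta\big)\le2e^{-2N_0\eta^2}.$$
For at least one $z$, we have $\mathbb En_3(z)\ge cKp/d_{\max}^3$. If this is at least $8N_0$, then $\max_zn_3(z)\ge N_0$, except with probability at most $e^{-N_0}$. A union bound over the edges, both values of $z$, and $j\in\{i,i+2\}$ bounds the failure probability by $\delta$.

Taking $p$ from Theorem 2.7, and enlarging the constant in $\mathcal E_D$, we have proved the following.

**Theorem 2.8 (Upper bound).** *Let $G$ be connected, with $n\ge3$ and every vertex within distance $D$ of $v_0$. Let $T\ge1$ and $\epsilon,\delta\in(0,1)$. The estimator above is $(\epsilon,\delta)$-accurate whenever the trajectories have length at least $n^8\mathcal E_DT$ and*
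$$K\ge\frac{\mathcal E_D\,d_{\max}^7}{\epsilon^2\,\rho_D(T)}\log\frac n\delta.$$

Neither $d_{\max}$ nor $\epsilon$ enters the base of the exponential. On the hypercube, for example, the total number of steps is polynomial in $n$, where the bound of [1] is $n^{O(\log\log n)}$.

**Corollary 2.9 (The exact trade-off).** *Fix $\epsilon,\delta$ as in Theorem 2.1, and let $\kappa,\lambda>0$. Consider $\lceil e^{\kappa D}\rceil$ trajectories of length $\lceil e^{\lambda D}\rceil$.*

*(a) If $\kappa>\kappa_*(\lambda)$, then along any sequence of graphs with diameter at most $D$ and $\log n=o(D)$, an $(\epsilon,\delta)$-accurate estimator exists for all large $D$.*

*(b) If $\kappa<\kappa_*(\lambda)$, then for all large $D$ no such estimator exists on the path with $D$ edges rooted at an end.*

*Proof.* For (a), use the continuity of $\kappa_*$ to choose $\lambda'\in(0,\lambda)$ with $\kappa>\kappa_*(\lambda')$, and apply Theorem 2.8 with $T=e^{\lambda'D}$. Part (b) follows from Theorem 2.1. ∎

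## 3 Open Problems and Further Directions

We have determined the worst-case exponential dependence on the diameter at every trajectory length. Two finer questions remain.

**Question 1. The Second-Order Term**

The factor $\mathcal E_D$ cannot be replaced by a polynomial. Applying Theorem 2.8 to the path with $T=1$, and comparing with the second bound of Theorem 2.1, shows that it must be at least $e^{cD^{1/3}}$ for large $D$. Our proof gives $e^{C\sqrt D\log D}$. Is $1/3$ the correct exponent on all graphs?

**Question 2. Graphs of Exponential Size**

We have not optimized the factors $n^8$ and $d_{\max}^7$. They affect the exponents when $\log n$ is comparable to $D$. What is the worst-case trade-off as a function of $(\log n)/D$?
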